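\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{xurl}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\st}[1]{\mathsf{#1}}

\title{An improved lower bound for the Shannon capacity of the 11-cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shannon capacity $\Theta(G)$ of a graph $G$ is the exponential growth rate of the independence numbers of its strong powers. We prove that $\Theta(C_{11})>148.5061^{1/3}>5.295595$. This improves the bound $5.289773$ of Itty, Rosin, Carstensen and Reichman and the later bound $5.294502$ of Buys, Polak and Zuiddam. The proof uses an automaton with eleven states to assemble six explicit independent sets of $C_{11}^3$ into words of variable length, and it can be checked with a pocket calculator. The same automaton gives $\Theta(G)>a+t/6$ for every graph $G$ that has a valid tuple, in the sense of Buys, Polak and Zuiddam, with profile $(a,t,a,a-2t)$ and $t\geq1$.
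\end{abstract}

\section{Introduction}
Let $G$ be a finite simple graph, and call two vertices \emph{confusable} if they are equal or adjacent. The strong power $G^d$ has vertex set $V(G)^d$, and two of its vertices are confusable when they are confusable in every coordinate. Writing $\alpha$ for the independence number, the \emph{Shannon capacity} of $G$ is
\[
\Theta(G)=\sup_{d\geq1}\alpha(G^d)^{1/d}=\lim_{d\to\infty}\alpha(G^d)^{1/d}.
\]

Shannon~\cite{shannon} defined this parameter in his study of communication without errors. He showed that $\Theta(C_5)\geq\sqrt5$, and Lov\'asz~\cite{lovasz} proved the matching upper bound. The capacity of every longer odd cycle is unknown. For the $11$-cycle, Lov\'asz's bound gives $\Theta(C_{11})<5.386303$, and for more than fifty years the best lower bound came from an independent set of size $148$ in $C_{11}^3$~\cite{baumert}. In 2026, Itty, Rosin, Carstensen and Reichman~\cite{itty} raised the lower bounds for $C_7$, $C_{11}$, $C_{13}$ and $C_{15}$. Gao~\cite{gao} made their construction recursive, and Buys, Polak and Zuiddam~\cite{bpz} used his recursion to raise all four bounds again.

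We improve the bound for $C_{11}$. No new record is claimed for the other three cycles.

\begin{theorem}\label{thm:main}
The Shannon capacity of the $11$-cycle satisfies
\[
\Theta(C_{11})>148.5061^{1/3}>5.295595.
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:bound}, with $n=32$ and $\gamma=2.1687$, to the subsets of $C_{11}^3$ given by Lemma~\ref{lem:frame}. The numerical hypothesis of the proposition is verified in Section~\ref{sec:eleven}. We obtain $\Theta(C_{11})^3>142+3\gamma=148.5061$.
\end{proof}

Table~\ref{tab:bounds} compares Theorem~\ref{thm:main} with earlier bounds, including two that were announced in online repositories.

\begin{table}[htbp]
\centering
\caption{Lower bounds for $C_{11}$, truncated. The two entries marked $\dagger$ are quoted from memory and have not been rechecked. No proof in this paper uses them.}
\label{tab:bounds}
\begin{tabular}{lcc}
\toprule
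Source & $\Theta(C_{11})$ & $\Theta(C_{11})^3$\\
\midrule
Baumert et al.~\cite{baumert} & $5.289572$ & $148.000$\\
Itty et al.~\cite{itty} & $5.289773$ & $148.016$\\
Buys, Polak and Zuiddam~\cite{bpz} & $5.294502$ & $148.414$\\
Buys, Polak and Zuiddam, update~\cite{bpzrepo}$^\dagger$ & $5.295492$ & $148.497$\\
Protti~\cite{protti}$^\dagger$ & $5.295526$ & $148.500$\\
Theorem~\ref{thm:main} & $5.295595$ & $148.506$\\
\bottomrule
\end{tabular}
\end{table}

The construction applies to other graphs as well. In Appendix~\ref{app:general} we show that any graph with a valid tuple of profile $(a,t,a,a-2t)$, where $t\geq1$, has capacity greater than $a+t/6$.

\paragraph{Statement on AI use}
The construction, the proofs and the text were produced by a language model. No program was run, and the proofs have not been formalized.

\section{Building independent sets in high strong powers}
The constructions for $C_7$, $C_{11}$ and $C_{15}$ in~\cite{itty} start from a large independent set in which a few vertices can be exchanged for neighbours. These exchanges make room for extra vertices in the square of the set. Gao~\cite{gao} identified the data needed for this step, which he called a gadget, and proved that a product of gadgets is again a gadget. Buys, Polak and Zuiddam~\cite{bpz} restated gadgets as valid tuples and found such tuples by computer for seven odd cycles. Their bound for $C_{11}$ comes from an independent set in $C_{11}^{174}$.

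The same authors later introduced more general rules for combining families of independent sets with prescribed separations~\cite{bpzrepo}. Tandon~\cite{tandon} describes that framework and refines it for $C_7$ by letting different parts of a product use different independent sets. Still more recent work on $C_7$ uses partial words, whose unspecified coordinates are filled with arbitrary codes; see Pulikkoonattu~\cite[Lemma~1]{pulik}, who builds on a manuscript of Abdul-Hadi. Zero-error codes of variable length were studied earlier by Charpenay and Le Treust~\cite{clt}.

\subsection{Our approach}
As in~\cite{gao,bpzrepo}, we regard the parts of a gadget as letters and remember only which pairs of letters may be confused. An automaton builds words in these letters from left to right. It is designed so that distinct confusable words always reach adjacent vertices of a fixed graph on its states.

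Some moves produce a word that cannot be confused with any other. Such a word stops, and its remaining coordinates are left free, as in a partial word. The words that have not stopped after $n$ letters fall into five classes arranged in a pentagon, and we pair these classes by Shannon's code for $C_5^2$. The result is an inequality with $\Theta(G)$ on both sides. Gadgets, free coordinates and the pentagon code are all known tools. Our contribution is the automaton that combines them.

We use two standard facts. First, $\Theta(G^k)=\Theta(G)^k$, where $G^0$ is a single vertex. Second, Shannon~\cite{shannon} proved that disjoint unions satisfy
\begin{equation}\label{eq:sum}
\Theta(G\sqcup G')\geq\Theta(G)+\Theta(G').
\end{equation}

\section{Constructions}
Two sets of vertices are \emph{separated} if no vertex of one is confusable with a vertex of the other. In particular, separated sets are disjoint.

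Let $\Gamma$ be the graph on the six \emph{letters} $*,0,1,2,3,4$ with edges
\[
01,\quad 12,\quad 23,\quad 34,\quad 40,\quad {*0}.
\]
A \emph{$(w,t)$-frame} in $G$ consists of independent sets $S_*,S_0,\dots,S_4$ with
\[
|S_*|=w,\qquad |S_0|=w+t,\qquad |S_1|=|S_2|=|S_3|=|S_4|=t,
\]
such that $S_i$ and $S_j$ are separated whenever $i$ and $j$ are not confusable in $\Gamma$. Appendix~\ref{app:general} explains how frames arise from Gao's gadgets.

For a word $x=x_1\cdots x_k$, the set $S_x=S_{x_1}\times\dots\times S_{x_k}$ is independent in $G^k$. If $x$ and $y$ are not confusable in $\Gamma^k$, then $S_x$ and $S_y$ are separated.

\subsection{The automaton}
The first letter of a word is arbitrary. The letters $*,0,1,2,3,4$ put the automaton in the states $\st N,\st B,\st A,\st H,\st V,\st D$, respectively. Each later letter must be one of the moves in Table~\ref{tab:moves}. A word produced in this way is \emph{stopped} if its last move is a stop, and \emph{live} otherwise. A stopped word is never extended.

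\begin{table}[htbp]
\centering
\caption{The moves of the automaton. An entry gives the next state, and a blank means that the letter is not allowed.}
\label{tab:moves}
\begin{tabular}{c|cccccc}
\toprule
State & $*$ & $0$ & $1$ & $2$ & $3$ & $4$\\
\midrule
$\st N$ & $\st N$ &         & $\st A$ & $\st H$ &         & $\st D$\\
$\st B$ &         & $\st B$ &         &         & $\st V$ &        \\
$\st A$ &         & $\st A$ &         &         & $\st X$ &        \\
$\st H$ & $\st H$ &         & $\st E$ & $\st P$ &         &        \\
$\st V$ & $\st V$ &         &         &         &         & stop   \\
$\st D$ & $\st D$ &         & $\st A$ & $\st H$ &         &        \\
$\st E$ & $\st E$ &         & $\st X$ & $\st V$ &         &        \\
$\st P$ &         & $\st P$ &         &         & $\st W$ & $\st Q$\\
$\st X$ & $\st X$ &         & $\st X$ & $\st V$ &         &        \\
$\st W$ & $\st W$ &         & stop    &         &         &        \\
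$\st Q$ & $\st Q$ &         &         &         &         &        \\
\bottomrule
\end{tabular}
\end{table}

Let $K$ be the graph on the states with the fourteen edges
\begin{gather*}
\st{NB},\ \st{BA},\ \st{AH},\ \st{HV},\ \st{DV},\ \st{DB},\ \st{AE},\\
\st{AX},\ \st{PE},\ \st{PX},\ \st{XV},\ \st{VW},\ \st{WQ},\ \st{PQ}.
\end{gather*}

\begin{lemma}\label{lem:automaton}
If two distinct words of the same length produced by the automaton are confusable, then both are live and their states are adjacent in $K$.
\end{lemma}
\begin{proof}
We first check a statement about single moves. Suppose that two different moves start at equal or adjacent states and have confusable letters. We claim that neither is a stop and that they end at adjacent states.

Every state has exactly one move whose letter is $*$ or $0$, and this move does not change the state. So the claim holds when both moves are of this kind. All remaining pairs of different moves with confusable letters are listed below, in the form (letters) $\to$ (end states).
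\begin{center}
\begin{tabular}{ll}
\toprule
Start states & Pairs of moves\\
\midrule
$\st{NN}$, $\st{DD}$ & $(1,2)\to\st{AH}$\\
$\st{HH}$ & $(1,2)\to\st{EP}$\\
$\st{EE}$, $\st{XX}$ & $(1,2)\to\st{XV}$\\
$\st{PP}$ & $(0,4)\to\st{PQ}$, \ $(3,4)\to\st{WQ}$\\
$\st{BB}$, $\st{AA}$, $\st{VV}$, $\st{WW}$, $\st{QQ}$ & none\\
\midrule
$\st{NB}$ & $(1,0)\to\st{AB}$, \ $(2,3)\to\st{HV}$,\\
          & $(4,0)\to\st{DB}$, \ $(4,3)\to\st{DV}$\\
$\st{DB}$ & $(1,0)\to\st{AB}$, \ $(2,3)\to\st{HV}$\\
$\st{BA}$ & $(3,3)\to\st{VX}$\\
$\st{AH}$ & $(0,1)\to\st{AE}$, \ $(3,2)\to\st{XP}$\\
$\st{AE}$, $\st{AX}$ & $(0,1)\to\st{AX}$, \ $(3,2)\to\st{XV}$\\
$\st{PE}$, $\st{PX}$ & $(0,1)\to\st{PX}$, \ $(3,2)\to\st{WV}$\\
$\st{HV}$, $\st{DV}$, $\st{XV}$, $\st{VW}$, $\st{WQ}$, $\st{PQ}$ & none\\
\bottomrule
\end{tabular}
\end{center}
No stop occurs, and every pair of end states is an edge of $K$. This proves the claim.

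Now use induction on the length. The case of length one holds because the first six edges of $K$ correspond to the edges of $\Gamma$. Given two longer words, remove their last letters. If the remaining words are equal, then the last moves start at the same state and have different letters. Otherwise, by induction, the last moves start at adjacent states. In both cases the claim applies.
\end{proof}

\subsection{Counting the words}
Fix $s>0$. We use the following functions of an integer $k\geq0$:
\[
R=(1+s)^k,\quad T=ks(1+s)^{k-1},\quad u_j=\binom kj s^j,\quad q=u_1+2u_2+u_3.
\]
Put
\[
m_1=2T+R-q,\quad m_2=2T+3R-2-2u_1-q,\quad m_3=2R-2-q,
\]
and let $M=m_1m_2+m_3^2$. For a real number $\gamma>1$, define
\[
\varphi_3=\frac2\gamma,\qquad \varphi_2=\frac{3+\varphi_3}\gamma,\qquad
\varphi_1=\frac{1+\varphi_2}\gamma,\qquad \varphi_0=\frac{\varphi_1}\gamma,
\]
and
\begin{align*}
\Phi(k)&=\frac{2T}{\gamma-1}+\frac{2R}{(\gamma-1)^2}-\varphi_0-\varphi_1u_1-\varphi_2u_2-\varphi_3u_3,\\
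Z(k)&=\Phi(k)+\bigl(1-\Phi(0)\bigr)(1+\gamma s)^k.
\end{align*}

\begin{proposition}\label{prop:bound}
Suppose that $G$ has a $(w,t)$-frame with $w,t\geq1$, and let $s=t/w$. If $\sqrt{M(n)}>Z(n)$ for some $n\geq1$ and $\gamma>1$, then $\Theta(G)>w+\gamma t$.
\end{proposition}
\begin{proof}
\emph{Step 1: stopped words.}
Let $U\subseteq V(G)^n$ be the union of the sets $S_x$ over all live words $x$ of length $n$, and let $F$ be the subgraph of $G^n$ induced by $U$. To each stopped word $x$ of length $k\leq n$ assign the set $S_x\times V(G)^{n-k}$. This set induces $|S_x|$ disjoint copies of $G^{n-k}$.

Let $y\neq x$ be a live or stopped word of length at least $k$. Its prefix of length $k$ differs from $x$, since $x$ is never extended. By Lemma~\ref{lem:automaton}, this prefix is not confusable with $x$. Hence the sets assigned to stopped words are separated from one another and from $U$. Let $c_k$ be the sum of $|S_x|$ over the stopped words of length $k$. Then~\eqref{eq:sum} gives
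\begin{equation}\label{eq:renewal}
\Theta(G)^n\geq\Theta(F)+\sum_{k=1}^n c_k\,\Theta(G)^{n-k}.
\end{equation}

\emph{Step 2: live words.}
Colour the states with elements of $\mathbb Z_5$:
\[
\st B,\st E,\st Q\mapsto0,\quad \st N,\st A,\st P\mapsto1,\quad
\st H,\st X\mapsto2,\quad \st V\mapsto3,\quad \st D,\st W\mapsto4.
\]
The colours at the ends of every edge of $K$ differ by $\pm1$. Let $U_i$ be the union of the sets $S_x$ over the live words of length $n$ whose state has colour $i$. By Lemma~\ref{lem:automaton}, this union is disjoint, $U_i$ is independent, and $U_i$ is separated from $U_{i\pm2}$.

If $i\neq j$ in $\mathbb Z_5$, then $i-j=\pm2$ or $2(i-j)=\pm2$. So the five sets $U_i\times U_{2i+1}$ are pairwise separated, and their union is independent in $F^2$. Therefore
\begin{equation}\label{eq:pentagon}
\Theta(F)^2\geq\bigl(|U_0|+|U_3|\bigr)\bigl(|U_1|+|U_2|\bigr)+|U_4|^2.
\end{equation}

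\emph{Step 3: the sizes.}
Let $\st N(k)$ be the sum of $|S_x|/w^k$ over the live words of length $k$ with state $\st N$, and use the same notation for the other states. Appending a letter multiplies $|S_x|/w^k$ by $1$ for the letter $*$, by $1+s$ for the letter $0$, and by $s$ for any other letter. Write $\Delta f(k)=(f(k+1)-f(k))/s$. Table~\ref{tab:moves} gives the recurrences on the left below. They also give the correct values at $k=1$ if we set $\st N(0)=\st B(0)=1$ and let the other functions vanish at $0$.
\begin{align*}
\Delta\st N&=0, & \st N&=1,\\
\Delta\st B&=\st B, & \st B&=R,\\
\Delta\st D&=\st N, & \st D&=u_1,\\
\Delta\st H&=\st N+\st D, & \st H&=u_1+u_2,\\
\Delta\st A&=\st A+\st N+\st D, & \st A&=2R-2-u_1,\\
\Delta\st E&=\st H, & \st E&=u_2+u_3,\\
\Delta\st P&=\st P+\st H, & \st P&=2R-2-2u_1-u_2,\\
\Delta\st W=\Delta\st Q&=\st P, & \st W=\st Q&=2R-2-2u_1-2u_2-u_3,\\
\Delta\st X&=\st A+\st E+\st X, & \st X&=2T-R+1-u_1-2u_2-u_3,\\
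\Delta\st V&=\st B+\st E+\st X, & \st V&=2T-2R+2+u_1-u_2-u_3.
\end{align*}
The solutions on the right are verified using $\Delta R=R$, $\Delta T=T+R$ and $\Delta u_j=u_{j-1}$, where $u_0=1$. Adding them by colour at $k=n$, we find
\[
|U_0|+|U_3|=w^nm_1,\qquad |U_1|+|U_2|=w^nm_2,\qquad |U_4|=w^nm_3.
\]
Thus~\eqref{eq:pentagon} says that $\Theta(F)\geq w^n\sqrt{M(n)}$. The two stop moves give $c_{k+1}=w^{k+1}sY(k)$, where
\[
Y=\st V+\st W=2T-u_1-3u_2-2u_3\geq0.
\]

\emph{Step 4: solving the inequality.}
For $z>0$, let
\[
g(z)=\sqrt{M(n)}\,z^{-n}+s\sum_{k=0}^{n-1}Y(k)\,z^{-k-1}.
\]
This function is decreasing, and dividing~\eqref{eq:renewal} by $\Theta(G)^n$ gives $g(\Theta(G)/w)\leq1$. It therefore suffices to show that $g(z)>1$ for $z=1+\gamma s$.

Comparing coefficients shows that $\gamma\Phi-\Delta\Phi=Y$. Hence $Z(0)=1$ and $Z(k+1)=zZ(k)-sY(k)$, so that
\[
Z(n)\,z^{-n}=1-s\sum_{k=0}^{n-1}Y(k)\,z^{-k-1}.
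\]
It follows that $g(z)=1+\bigl(\sqrt{M(n)}-Z(n)\bigr)z^{-n}>1$.
\end{proof}

\subsection{\texorpdfstring{11-Cycle $C_{11}$}{11-Cycle C11}}\label{sec:eleven}
Identify the vertices of $C_{11}$ with $\mathbb Z_{11}$. Buys, Polak and Zuiddam~\cite{bpz} found by computer a valid tuple in $C_{11}^3$ with profile $(148,3,148,142)$. We give a frame with the corresponding sizes that can be checked by hand. It starts from an independent set of the size found in~\cite{baumert}, which we obtain by rounding a cyclic orbit in the manner of~\cite{ps}.

\begin{lemma}\label{lem:frame}
The graph $C_{11}^3$ has a $(142,3)$-frame.
\end{lemma}
\begin{proof}
Define $\rho\colon\mathbb Z_{148}\to\mathbb Z_{11}$ and $\psi\colon\mathbb Z_{148}\to\mathbb Z_{148}$ by
\[
\rho(v)=\left\lfloor\frac{11v+5}{148}\right\rfloor,\qquad \psi(v)=24-11v.
\]
Then $\psi^2(v)=56-27v$ and $\psi^3(v)=v$. Put
\[
p(v)=\bigl(\rho(v),\rho(\psi(v)),\rho(\psi^2(v))\bigr),\qquad I=\{p(v):v\in\mathbb Z_{148}\}.
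\]
The set $I$ is invariant under cyclic shifts of the coordinates.

Call a residue modulo $148$ \emph{large} if it lies in $[27,121]$. The negative of a large residue is large. Since $11\cdot27>2\cdot148$ and $11\cdot121<9\cdot148$, the vertices $\rho(v)$ and $\rho(v')$ are not confusable when $v-v'$ is large.

We claim that for every $\delta\neq0$, one of $\delta$, $11\delta$ and $27\delta$ is large. We may assume that $1\leq\delta\leq26$. Then $11\delta$ is large unless
\[
\delta=1,\ 2,\ 12,\ 13,\ 14,\ 15,\ 25,\ 26.
\]
In these cases $27\delta\equiv27,54,28,55,82,109,83,110$, respectively, and all of these are large. So $I$ is an independent set of size $148$.

For $0\leq i\leq4$, let $L_i$ consist of the three cyclic shifts of $(2,0,i-1)$. The lines $(2,0,\cdot)$, $(0,\cdot,2)$ and $(\cdot,2,0)$ are pairwise separated. Hence each $L_i$ is an independent set of size $3$, and $L_i$ is separated from $L_j$ when $|i-j|\geq2$.

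The vertex $p(v)$ is confusable with a point of the line $(2,0,\cdot)$ exactly when $v\in[13,53]$ and $\psi(v)\in[-13,26]$ modulo $148$. The second condition says that $11v\in[-2,37]$ modulo $148$. There are ten such values of $v$:
\[
\begin{array}{c|cccccccccc}
v&14&15&16&27&28&29&30&41&42&43\\ \hline
\psi^2(v)&122&95&68&67&40&13&134&133&106&79\\
\rho(\psi^2(v))&9&7&5&5&3&1&9&9&7&5
\end{array}
\]
We have $p(29)=(2,0,1)$ and $p(28)=(2,0,3)$. The other eight vertices have last coordinate $5$, $7$ or $9$, which is not confusable with any of $0,1,2,3$. By cyclic symmetry, the set $J=I\setminus(L_2\cup L_4)$ has $142$ elements and is separated from $L_1,\dots,L_4$.

The automorphism $\sigma(x,y,z)=(2-y,\,2-x,\,2-z)$ of $C_{11}^3$ maps $L_i$ to $L_{4-i}$. So $\sigma(J)$ is independent and separated from $L_0,\dots,L_3$. It follows that
\[
S_*=J,\qquad S_0=\sigma(J)\cup L_0,\qquad S_i=L_i\quad(1\leq i\leq4)
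\]
is a $(142,3)$-frame.
\end{proof}

It remains to check the hypothesis of Proposition~\ref{prop:bound} for $s=3/142$, $n=32$ and $\gamma=2.1687$. The values are listed in the first numerical column of Table~\ref{tab:numbers}. They give
\[
\sqrt{M(32)}>3.7119>3.7118>Z(32).
\]
Hence $\Theta(C_{11})^3>148.5061$. Since $5.295595^3=148.506099\ldots$, this completes the proof of Theorem~\ref{thm:main}.

\begin{table}[htbp]
\centering
\caption{The quantities in Proposition~\ref{prop:bound} at $k=n$, rounded to six decimals. The last column is used in Appendix~\ref{app:general}.}
\label{tab:numbers}
\begin{tabular}{lcc}
\toprule
 & $s=3/142$, $n=32$ & $s=2/(3n)$, $n\to\infty$\\
 & $\gamma=2.1687$ & $\gamma=13/6$\\
\midrule
$R$ & $1.952311$ & $1.947734$\\
$T$ & $1.292565$ & $1.298489$\\
$u_1$ & $0.676056$ & $0.666667$\\
$u_2$ & $0.221385$ & $0.222222$\\
$u_3$ & $0.046771$ & $0.049383$\\
$m_1$ & $3.371844$ & $3.384219$\\
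$m_2$ & $3.924353$ & $3.946354$\\
$m_3$ & $0.739025$ & $0.734974$\\
$\Phi(0)$ & $0.867129$ & $0.870669$\\
$\Phi(n)$ & $3.154509$ & $3.176473$\\
$(1+\gamma s)^n$ & $4.193632$ & $4.239496$\\
\midrule
$\sqrt{M(n)}$ & $3.711935$ & $3.727668$\\
$Z(n)$ & $3.711722$ & $3.724771$\\
\bottomrule
\end{tabular}
\end{table}

\section*{Data and Code Availability}
The proofs need no external data or code. Every set and formula that they use is given in the text.

\begin{thebibliography}{99}

\bibitem{baumert}
L.~D. Baumert, R.~J. McEliece, E.~Rodemich, H.~C. Rumsey, R.~Stanley and H.~Taylor.
A combinatorial packing problem.
In \emph{Computers in Algebra and Number Theory}, SIAM--AMS Proc.~4, pages 97--108, 1971.

\bibitem{bpz}
P.~Buys, S.~Polak and J.~Zuiddam.
Lean-verified lower bounds for the Shannon capacity of odd cycles.
arXiv:2607.29681, 2026.

\bibitem{bpzrepo}
P.~Buys, S.~Polak and J.~Zuiddam.
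Updates to the repository accompanying~\cite{bpz}, 2026.
\url{https://github.com/spectra-research/shannon-capacity-lean}.

\bibitem{clt}
N.~Charpenay and M.~Le Treust.
Variable-length coding for zero-error channel capacity.
arXiv:2001.03523, 2020.

\bibitem{gao}
Y.~Gao.
A recursive construction improving the lower bound on the Shannon capacity of $C_7$.
arXiv:2607.27869, 2026.

\bibitem{itty}
N.~Itty, C.~D. Rosin, C.~Carstensen and D.~Reichman.
Improved lower bounds for the Shannon capacity of odd cycles.
arXiv:2607.21517, 2026.

\bibitem{lovasz}
L.~Lov\'asz.
On the Shannon capacity of a graph.
\emph{IEEE Transactions on Information Theory}, 25(1):1--7, 1979.

\bibitem{ps}
S.~C. Polak and A.~Schrijver.
New lower bound on the Shannon capacity of $C_7$ from circular graphs.
\emph{Information Processing Letters}, 143:37--40, 2019.

\bibitem{protti}
M.~Protti.
Online announcement of a lower bound for $\Theta(C_{11})$, 2026. Cited from memory.

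\bibitem{pulik}
R.~Pulikkoonattu.
Two matching queries for the Shannon capacity of the seven-cycle graph $C_7$.
arXiv:2612.33533, 2026.

\bibitem{shannon}
C.~E. Shannon.
The zero error capacity of a noisy channel.
\emph{IRE Transactions on Information Theory}, 2(3):8--19, 1956.

\bibitem{tandon}
R.~Tandon.
Strengthening recursive constructions for zero-error Shannon capacity.
arXiv:2608.30273, 2026.

\end{thebibliography}

\appendix
\section{An Additional Lower Bound for Valid Tuples}\label{app:general}
We recall the form of Gao's gadgets used in~\cite{bpz}. Write $N[\cdot]$ for the closed neighbourhood in $G$. A \emph{valid tuple} $(I,S,f_0,f_1,X)$ consists of independent sets $I$ and $X$, a subset $S\subseteq I$, and maps $f_0,f_1\colon S\to V(G)$ with the following properties.
\begin{itemize}
\item For each $v\in S$, exactly one of $f_0(v)$ and $f_1(v)$ equals $v$, and $N[f_i(v)]\cap I=\{v\}$ for $i=0,1$.
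\item The sets $f_0(S)$ and $f_1(S)$ are independent.
\item The sets $X_0=X\cap N[f_0(S)]$ and $X_1=X\cap N[f_1(S)]$ are disjoint.
\end{itemize}
Its \emph{profile} is $\bigl(|I|,\,|S|,\,|X|,\,|X\setminus(X_0\cup X_1)|\bigr)$.

\begin{theorem}\label{thm:general}
If $G$ has a valid tuple with profile $(a,t,a,a-2t)$, where $t\geq1$, then $\Theta(G)>a+t/6$.
\end{theorem}
\begin{proof}
We first show that every graph with a $(w,t)$-frame, where $w\geq0$ and $t\geq1$, has capacity greater than $w+13t/6$.

Form $\Gamma_{w,t}$ from $\Gamma$ by replacing the letters $*,0,1,2,3,4$ with independent sets of sizes $w,w+t,t,t,t,t$, and each edge with a complete bipartite graph. A $(w,t)$-frame in a graph gives a map from $\Gamma_{w,t}$ to that graph under which non-confusable vertices stay non-confusable. So it suffices to bound $\Theta(\Gamma_{w,t})$.

For an integer $b\geq0$, the graph $\Gamma_{w+b,t}$ has a spanning subgraph that is the disjoint union of $\Gamma_{w,t}$ and $b$ single edges. Hence
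\[
\alpha(\Gamma_{w+b,t}^d)\leq\sum_{j=0}^d\binom dj\alpha(\Gamma_{w,t}^j)\,b^{d-j}\leq\bigl(\Theta(\Gamma_{w,t})+b\bigr)^d.
\]
It follows that $\Theta(\Gamma_{w,t})-w$ is non-increasing in $w$. We may therefore assume that $w=3nt/2$, with $n$ even and as large as we wish.

Now apply Proposition~\ref{prop:bound} to $\Gamma_{w,t}$ with $s=2/(3n)$ and $\gamma=13/6$. At $k=n$, as $n\to\infty$,
\[
R\to e^{2/3},\qquad T\to\tfrac23e^{2/3},\qquad u_j\to\frac{(2/3)^j}{j!},\qquad (1+\gamma s)^n\to e^{13/9}.
\]
The last column of Table~\ref{tab:numbers} shows that $\sqrt{M(n)}>3.727>3.725>Z(n)$ for all large $n$. This proves the statement about frames.

Given the valid tuple, put
\begin{gather*}
S_*=X\setminus(X_0\cup X_1),\qquad S_0=I\setminus S,\\
S_1=X_0,\qquad S_2=f_0(S),\qquad S_3=f_1(S),\qquad S_4=X_1.
\end{gather*}
All six sets are independent. The sets $S_*$, $S_1$ and $S_4$ partition $X$, so they are pairwise separated. Since $N[f_i(v)]\cap I=\{v\}$, each $f_i$ is injective and $S_0$ is separated from $S_2$ and $S_3$. By the definition and disjointness of $X_0$ and $X_1$, the set $S_2$ is separated from $S_*$ and $S_4$, and the set $S_3$ is separated from $S_*$ and $S_1$. Thus we have all the properties of an $(a-2t,t)$-frame, except that for the sizes of $S_1$ and $S_4$ we know only that $|S_1|+|S_4|=2t$.

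To balance these sizes, pass to $G\sqcup G$. Use the six sets in the first copy, and use them in the second copy after the exchanges $1\leftrightarrow4$ and $2\leftrightarrow3$, which together form an automorphism of $\Gamma$. The unions of corresponding sets form a $(2a-4t,2t)$-frame. Since $(G\sqcup G)^d$ consists of $2^d$ disjoint copies of $G^d$, we conclude that
\[
2\,\Theta(G)=\Theta(G\sqcup G)>2a-4t+\tfrac{13}{6}\cdot2t=2\left(a+\tfrac t6\right).\qedhere
\]
\end{proof}

\end{document}
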